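# Why Does the Curvature-Corrected Score Work? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper on offline value selection proves two guarantees for a risk score computed from the same iid transitions as its candidates. The score is calibrated to order $n^{-3/2}$, and its minimizer satisfies an oracle inequality with an order-$1/n$ remainder. We give a shorter proof of both. Up to a centered linear term, the score and the true loss are given exactly by one formula. The score uses derivatives at the sample mean, while the loss uses averaged derivatives. Calibration then follows from one product estimate, and selection from the triangle inequality. No squared loss is differentiated, and no candidate Hessian appears. The argument covers the local and global statements together, assumes less smoothness, and matches or lowers every constant.

## 1 Introduction

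Fitted policy evaluation produces many value estimates from one dataset. Their errors cannot be observed, but their distances from the converged fit can. Anonymous (2026), called *the source* below, adds covariance and curvature terms to the squared distance and selects the estimate with the smallest score. Our question is a narrow one: *how much calculation does it take to justify this score?*

The source expands two squared norms to second order, cancels their candidate-curvature terms, and bounds their third derivatives. It separately controls the error from estimating the correction. It then revisits the argument to allow ill-conditioned datasets.

Our starting point is that **the loss already has the algebraic form of the score, before any approximation is made.** It is therefore enough to compare their coefficients.

**Contributions.** We first put the score and the loss in this common form (Section 3). Second, we prove the source's main guarantee, its displays (13)–(14), which it states formally as Proposition 5 and Theorem 4. The global versions, its Theorems 18 and 2, are special cases of the same statement (Section 4). Third, the proof shows that a candidate needs only a Lipschitz first derivative, where the source assumes three bounded derivatives.

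Appendix A contains the full proof and uses no result of the source. Beyond elementary calculus and probability, it uses only McDiarmid's inequality, to bound the probability of a bad dataset.

## 2 What has to be proved?

### 2.1 The candidates and their score

Let $Z_1,\dots,Z_n$ be iid moment vectors with mean $\mu$, covariance $\Gamma$, sample mean $\bar Z$, and unbiased sample covariance $\widehat\Gamma$. In policy evaluation, $z=(\operatorname{vec}A,\operatorname{vec}F,g)$ collects the Gram, discounted next-feature, and reward moments. The endpoint and the checkpoints are

$$h(z)=(A-F)^{-1}g,\qquad f_K(z)=\sum_{j<K}(A^{-1}F)^jA^{-1}g,\qquad f_\infty=h.$$

The proof does not use these formulas. Any fixed finite family of maps satisfying Assumption 1 below is allowed.

The target is $v=h(\mu)$. Error is measured by $\|x\|_M^2=x^\top Mx$, with $M\succeq0$ and $m_0=\|M\|_{\rm op}$. With all maps evaluated at $\bar Z$, the score is

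$$S_K=\|f_K-h\|_M^2+\frac1n\operatorname{tr}\!\big(M(2Df_K-Dh)\widehat\Gamma Dh^\top\big)+\frac1n(f_K-h)^\top M(D^2h:\widehat\Gamma).\tag{1}$$

Here $D^2h:\widehat\Gamma=\sum_{a,b}\widehat\Gamma_{ab}\,\partial_a\partial_bh$.

### 2.2 The guard and the good event

Fix $a_0,c_0,T,S>0$. A dataset passes the *gate* if $\lambda_{\min}(\widehat A)\ge a_0$ and $\sigma_{\min}(\widehat A-\widehat F)\ge c_0$. In that case $\widetilde f_K$ is the projection of $f_K(\bar Z)$ onto the Euclidean ball of radius $T$, and $\widetilde S_K$ is $S_K$ truncated to $[-S,S]$. The selected index $\widehat K$ is the first minimizer of $S_K$; using $\widetilde S_K$ instead is also allowed. If the gate fails, all estimates and reported scores are zero. Write $\widetilde R_K=\mathbb E\|\widetilde f_K-v\|_M^2$.

**Assumption 1** (Regularity on a convex set)**.** We have $n\ge2$ and $\|Z_i-\mu\|\le R$ almost surely. On a neighborhood of a closed convex set $\mathcal D\ni\mu$, each $f_K$ is $C^1$ and $h$ is $C^2$. On $\mathcal D$, for every $K$:

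- (i) $\|Df_K\|,\|Dh\|\le L_1$ and $\|D^2h\|\le L_2$;
- (ii) the gate passes, and $\|f_K\|,\|h\|\le T$;
- (iii) $Df_K$ is $L_2$-Lipschitz and $D^2h$ is $L_3$-Lipschitz.

Derivatives carry Euclidean multilinear operator norms. As in the source, put $D_0=m_0(3L_1^2+2TL_2)$ and take $S\ge4m_0T^2+D_0R^2$.

The good event is $E=\{\bar Z\in\mathcal D\}$, and $\pi=\mathbb P(E^c)$. Individual observations need not lie in $\mathcal D$. We use only two facts about the guard: the gate and projection change nothing on $E$, and the bounds $\|\widetilde f_K\|\le T$ and $|\widetilde S_K|\le S$ always hold.

## 3 Why the score and the loss have the same form

In this section and the appendix we take $M=I$. This loses nothing. Multiplying $f_K,h,\widetilde f_K$ by $M^{1/2}$ turns the scores and losses into their Euclidean versions, with $T,L_1,L_2,L_3$ each multiplied by $\sqrt{m_0}$. Both facts about the guard persist.

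Fix a candidate $f=f_K$, and write

$$e=\bar Z-\mu,\quad \hat f=f(\bar Z),\quad \hat h=h(\bar Z),\quad J=Dh(\mu),\quad d_0=f(\mu)-v.$$

For linear maps $U,W$, a bilinear map $H$, and a vector $d$, define the quadratic form

$$\Phi[U,W,H,d](x)=\langle(2U-W)x,\,Wx\rangle+\langle d,\,H[x,x]\rangle.\tag{2}$$

Let $\Phi_z$ denote this form when its coefficients are $(Df,Dh,D^2h,f-h)$ evaluated at $z$.

### 3.1 The score uses a random pair of observations

Independently of the data, draw a uniform pair of distinct indices $(I,I')$ and set

$$u=(Z_I-Z_{I'})/\sqrt{2n}.$$

Let $\mathbb E_*$ average over the pair only, and let $\mathbb E$ average over everything. Since $\sum_{i,j}(Z_i-Z_j)(Z_i-Z_j)^\top=2n(n-1)\widehat\Gamma$,

$$\mathbb E_*uu^\top=\widehat\Gamma/n,\qquad \mathbb E\,uu^\top=\Gamma/n=\mathbb E\,ee^\top.\tag{3}$$

Thus the observable vector $u$ has the same second moments as the unknown error $e$. On $E$, the score (1) becomes

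$$\boxed{S_K=\|\hat f-\hat h\|^2+\mathbb E_*\Phi_{\bar Z}(u).}\tag{4}$$

### 3.2 The loss uses averaged derivatives

On $E$, the segment $z_s=\mu+se$, $0\le s\le1$, lies in $\mathcal D$. Define

$$\bar U=\int_0^1Df(z_s)\,ds,\qquad \bar W=\int_0^1Dh(z_s)\,ds,\qquad \bar H=\int_0^12(1-s)D^2h(z_s)\,ds.$$

Each weight integrates to one. Taylor's formula with integral remainder gives

$$\hat f-f(\mu)=\bar Ue,\qquad \hat h-v=\bar We=Je+\tfrac12\bar H[e,e].\tag{5}$$

A difference of squares now yields

$$\|\hat f-v\|^2-\|\hat f-\hat h\|^2=\langle2\hat f-\hat h-v,\ \hat h-v\rangle=\langle(2\bar U-\bar W)e,\bar We\rangle+2\langle d_0,\hat h-v\rangle.$$

Insert the last expression of (5) into the final term. With $\bar\Phi=\Phi[\bar U,\bar W,\bar H,d_0]$, we obtain

$$\boxed{\|\hat f-v\|^2=\|\hat f-\hat h\|^2+\bar\Phi(e)+2\langle d_0,Je\rangle.}\tag{6}$$

Both (4) and (6) are exact, and one estimate covers the forms in both.

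**Lemma 1** (Forms along a segment)**.** *Under Assumption 1 and on $E$, let $U,W,H,d$ be averages of $Df,Dh,D^2h,f-h$, respectively, over the segment from $\mu$ to $\bar Z$. Each may use its own probability measure, including a point mass. Then $\Phi=\Phi[U,W,H,d]$ satisfies*

$$|\Phi(x)|\le D_0\|x\|^2,\qquad|\Phi(x)-\Phi_\mu(x)|\le\kappa\|e\|\,\|x\|^2,\qquad\kappa=8L_1L_2+2TL_3.\tag{7}$$

*The first bound does not need* (iii).

### 3.3 The correspondence in one state

Take one state with reward one, and let $z$ be its discounted return probability. Then $h(z)=1/(1-z)$, and two updates give $f(z)=1+z$. The coefficients are:

| Form | $U$ | $W$ | $H$ | $d$ |
|---|---|---|---|---|
| Score, $\Phi_{\bar Z}$ | $1$ | $\hat h^2$ | $2\hat h^3$ | $\hat f-\hat h$ |
| Loss, $\bar\Phi$ | $1$ | $\hat hv$ | $2\hat hv^2$ | $d_0$ |
| Population, $\Phi_\mu$ | $1$ | $v^2$ | $2v^3$ | $d_0$ |

The score row is the loss row with the unknown quantities replaced by their estimates.

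## 4 Calibration and selection in one statement

Put $G=\operatorname{tr}\Gamma$ and $\mathcal V=\operatorname{tr}(MJ\Gamma J^\top)$, and define

$$q_n=\sqrt{\frac{\mathcal V}n}+\frac{3\sqrt{m_0}L_2R^2}{2n},\qquad P_n=\frac{4\sqrt{m_0}L_1\sqrt{G\mathcal V}}n+\frac{8m_0L_1L_2R^3}{n^{3/2}},$$

$$C_{\rm bad}=S+4m_0T^2+4m_0TL_1R+D_0R^2(1+2/n).$$

**Theorem 2** (Calibration and oracle bound)**.** *Under Assumption 1, for every $K$,*

$$\big|\mathbb E\widetilde S_K-\widetilde R_K\big|\le\frac{m_0R^3(24L_1L_2+6TL_3)}{n^{3/2}}+C_{\rm bad}\,\pi.\tag{8}$$

*For every $\eta>0$, even without* (iii),

$$\mathbb E\|\widetilde f_{\widehat K}-v\|_M^2\le(1+\eta)\min_K\widetilde R_K+\frac{(2+\eta)^2}{\eta}\,q_n^2+\frac{2+\eta}2\,P_n+4m_0T^2\pi.\tag{9}$$

*If $\mathcal D$ is the ball of radius $r$ about $\mu$ in the moment space, then*

$$\pi\le t_n(r):=\exp\Big[-\frac n2\Big(\frac rR-\frac1{\sqrt n}\Big)_+^2\Big].\tag{10}$$

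**Proof idea.** For (8), replace the forms in (4) and (6) by $\Phi_\mu$. By (3), the two resulting expressions differ by a variable of mean zero. For (9), the selected candidate is nearly the closest one to a corrected endpoint, so the triangle inequality applies.

### 4.1 The original statements follow at full strength

**Local statements.** The source assumes three bounded derivatives and the bound $T$ on the ball of radius $2r$, with the gate passing on the ball of radius $r$. By the mean value inequality, Assumption 1 holds on the smaller ball. Inequalities (8)–(10) are then its Proposition 5 and Theorem 4, with three numerical coefficients lowered and everything else unchanged:

| Coefficient of | Source | Theorem 2 |
|---|---|---|
| $L_1L_2$ in calibration | $16+5\sqrt3$ | $24$ |
| $TL_3$ in calibration | $4+2\sqrt3$ | $6$ |
| $\sqrt{m_0}L_2R^2/n$ in $q_n$ (the source's $\sqrt{Q_n}$) | $1+\sqrt3/2$ | $3/2$ |

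**Global statements.** Let $\mathcal D$ be the convex hull of the observation support. This set is compact and contains $\mu$, and $\pi=0$, so the guard can be omitted. The source's Theorem 18 follows from (8), with $T$ equal to its bound $L_0$. Its Theorem 2 assumes only $C^2$ maps and (i). It follows from (9), since compactness supplies a finite $T$ and the term containing $T$ vanishes.

### 4.2 Which steps are no longer needed?

The largest saving is in calibration. The source's Appendices R.2–R.4 need a Hessian cancellation, third-derivative bounds for two squared norms, and a separate derivative bound for the estimated correction. Identity (6) and Lemma 1 replace all of these. The present argument also applies when $f_K$ has no Hessian at $\mu$, in which case the terms that the source cancels are undefined.

For selection, the vector $u$ removes the spectral decomposition, covariance square roots, and Frobenius estimates of Appendices H.3–H.4. The triangle inequality replaces the comparison lemma of Appendix H.1. Both halves use the same fourth-moment bound, and the local case requires no second pass.

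## 5 Earlier work and scope

**What comes from the source.** The score, the guard, and the guarantees are due to Anonymous (2026), whose proof is the only earlier one we know. We keep its completion of the square and its division of selection error into endpoint and penalty terms. We also keep its treatment of bad datasets by an unconditionally centered polynomial and bounded differences. Our selection argument streamlines the source's. Our calibration argument takes a different route, through (6).

**Risk estimates built on a reference estimator.** Expanding a square and estimating its cross term is the classical route to unbiased risk estimation (Stein, 1981). Without its last term, (1) has the form of the criterion of Rothenhäusler (2020), a relative of the focused information criterion (Claeskens & Hjort, 2003). Rothenhäusler proves asymptotic unbiasedness, and a finite-sample selection bound for centered, independent sub-Gaussian errors. Hjort & Claeskens (2003, Section 6) discuss asymptotic second-order corrections. These results do not supply the explicit bounds (8)–(9).

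**Borrowed tools.** The pair representation (3) is the U-statistic form of sample covariance (Hoeffding, 1948). The source uses a related factorization for computation in its Appendix J. The triangle-inequality step is standard in minimum-distance estimation (Devroye & Lugosi, 2001). Lacour et al. (2017) study penalized comparison with a single low-bias estimator.

**Limitations and conclusion.** We do not revisit the source's one-state sign characterization, moment recursions, or high-probability bounds. Its caution about the oracle inequality still applies: the right side of (9) is at least $8\mathcal V/n$, so for $\mathcal V>0$ it cannot show an asymptotic gain over the endpoint. The derivative bounds can also be large near singular moments. Within these limits, calibration has a direct explanation: the score is the formula for the loss, with estimated coefficients and an observable substitute for the sampling error.

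## AI use statement

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## References

Anonymous. When does curvature help offline value selection? Submission to ICLR 2027, 2026.

Gerda Claeskens and Nils Lid Hjort. The focused information criterion. *Journal of the American Statistical Association*, 98:900–916, 2003.

Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Nils Lid Hjort and Gerda Claeskens. Rejoinder to the discussants. *Journal of the American Statistical Association*, 98, 2003. arXiv:2602.22803.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

Claire Lacour, Pascal Massart, and Vincent Rivoirard. Estimator selection: a new method with applications to kernel density estimation. *Sankhya A*, 79, 2017. arXiv:1607.05091.

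Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

Dominik Rothenhäusler. Model selection for estimation of causal parameters. arXiv:2008.12892, 2020.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

## A Full proof

As in Section 3, take $M=I$ and $m_0=1$.

### A.1 One product estimate

*Proof of Lemma 1.* Assumption 1 and the mean value inequality give the following bounds at every point of the segment. Averaging preserves them.

| | $2U-W$ | $W$ | $d$ | $H$ |
|---|---|---|---|---|
| Norm | $3L_1$ | $L_1$ | $2T$ | $L_2$ |
| Distance from value at $\mu$ | $3L_2\Vert e\Vert$ | $L_2\Vert e\Vert$ | $2L_1\Vert e\Vert$ | $L_3\Vert e\Vert$ |

The first row, which does not use (iii), gives $|\Phi(x)|\le(3L_1^2+2TL_2)\|x\|^2$. Changing the four factors in (2) one at a time to their values at $\mu$ costs at most

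$$(3L_2\cdot L_1+3L_1\cdot L_2+2L_1\cdot L_2+2T\cdot L_3)\,\|e\|\,\|x\|^2=\kappa\|e\|\,\|x\|^2.\qquad\square$$

### A.2 The size of the sampling error

Put $\sigma=R/\sqrt n$, $w=\mathbb E_*\|u\|^2$, and $\xi=\|e\|^2+w$. Boundedness and (3) give

$$\|e\|\le R,\qquad w\le2\sigma^2\le R^2,\qquad\mathbb Ew=\mathbb E\|e\|^2=G/n\le\sigma^2.$$

With $X_i=Z_i-\mu$, expand $n^4\|e\|^4=\sum_{i,j,k,l}\langle X_i,X_j\rangle\langle X_k,X_l\rangle$. A term has mean zero if some index occurs only once. At most $3n^2$ terms remain, each bounded by $R^4$. Hence $\mathbb E\|e\|^4\le3\sigma^4$, and

$$\mathbb E\xi^2=\mathbb E\|e\|^4+\mathbb E\big[w(2\|e\|^2+w)\big]\le3\sigma^4+2\sigma^2\cdot3\sigma^2=9\sigma^4.\tag{11}$$

On $E$, (4) and the first bound in (7) give $|S_K|\le4T^2+D_0w\le S$. Score truncation is therefore inactive on $E$.

*Proof of (10).* Suppose a function $\varphi$ of $n$ independent variables changes by at most $c$ when any one variable is replaced. McDiarmid's (1989) inequality states that $\mathbb P(\varphi-\mathbb E\varphi\ge s)\le\exp(-2s^2/(nc^2))$ for $s>0$. Take $\varphi=\|e\|$, for which $c=2R/n$ and $\mathbb E\varphi\le\sigma$, and put $s=r-\sigma$. If $r\le\sigma$, the claim is trivial. $\square$

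### A.3 Calibration by matching second moments

*Proof of (8).* On every dataset, define

$$Y=\mathbb E_*\Phi_\mu(u)-\Phi_\mu(e)-2\langle d_0,Je\rangle.$$

The form $\Phi_\mu$ is deterministic, so (3) and $\mathbb Ee=0$ give $\mathbb EY=0$. The norm bounds at $\mu$ give $|Y|\le D_0R^2(1+2/n)+4TL_1R$.

On $E$, subtract (6) from (4), and apply Lemma 1 to $\Phi_{\bar Z}$ and $\bar\Phi$. Off $E$, use the bounds on the guarded quantities and on $Y$. Together these give

$$\Big|\widetilde S_K-\|\widetilde f_K-v\|^2-Y\Big|\le\kappa\|e\|\,\xi+C_{\rm bad}\mathbf 1_{E^c}.$$

Take expectations. Cauchy–Schwarz and (11) give $\mathbb E[\|e\|\xi]\le3\sigma^3$, and $3\kappa=24L_1L_2+6TL_3$. $\square$

### A.4 Selection by the triangle inequality

*Proof of (9).* Use the seminorm $N(X)=(\mathbb E[\mathbf 1_E\|X\|^2])^{1/2}$. On $E$, define the corrected endpoint

$$y=\hat h-\tfrac12\mathbb E_*D^2h(\bar Z)[u,u].$$

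By (5), $\|y-v-Je\|\le L_2\xi/2$. Since $\mathbb E\|Je\|^2=\mathcal V/n$, (11) gives $N(y-v)\le q_n$.

By (4), $S_K$ equals $\|\hat f_K-y\|^2+2\mathbb E_*\langle Df_K(\bar Z)u,Dh(\bar Z)u\rangle$ plus a term independent of $K$. Also $\|Dh(\bar Z)-J\|\le L_2\|e\|$. For any fixed $K$, the inequality $S_{\widehat K}\le S_K$ therefore implies, on $E$,

$$\|\hat f_{\widehat K}-y\|^2\le\|\hat f_K-y\|^2+4L_1\Big(\mathbb E_*\big[\|u\|\,\|Ju\|\big]+L_2\|e\|w\Big).$$

The last term is defined and nonnegative on every dataset. By Cauchy–Schwarz, (3), and $w\le2\sigma^2$, its mean is at most $4L_1(\sqrt{G\mathcal V}/n+2L_2\sigma^3)=P_n$. Since $N(\hat f_K-v)^2\le\widetilde R_K$, two triangle inequalities give

$$N(\hat f_{\widehat K}-v)\le q_n+\sqrt{N(\hat f_K-y)^2+P_n}\le q_n+\sqrt{\big(\widetilde R_K^{1/2}+q_n\big)^2+P_n}.$$

Square, and use $(a+b)^2\le(1+s)a^2+(1+1/s)b^2$ with $b=q_n$, first for $s=\eta/2$ and then for $s=\eta/(2+\eta)$:

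$$\begin{aligned}N(\hat f_{\widehat K}-v)^2&\le\frac{2+\eta}2\Big[\big(\widetilde R_K^{1/2}+q_n\big)^2+P_n\Big]+\frac{2+\eta}\eta\,q_n^2\\&\le(1+\eta)\widetilde R_K+\frac{(2+\eta)^2}\eta\,q_n^2+\frac{2+\eta}2\,P_n.\end{aligned}$$

On $E$ the output is $\hat f_{\widehat K}$, and off $E$ its loss is at most $4T^2$. Adding $4T^2\pi$ and minimizing over $K$ proves (9) and completes the proof of Theorem 2. $\square$
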